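\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[square,numbers]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\E{\mathbf E}
\def\M{\mathcal M}
\def\HH{\mathcal H}

\begin{document}
\pagestyle{plain}

\title{\Large \bf Least Squares Scaling of Closed Manifolds \\ Stops at a Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recently proposed decision rules for random dot product graphs represent Riemannian distances in $\Re^d$ by least squares multidimensional scaling. We ask what happens to this representation as $d$ increases. Classical scaling uses infinitely many dimensions even for a circle. We show that least squares scaling of a closed manifold stops: the best representation in Hilbert space is unique, Lipschitz, and finite-dimensional. For the s-stress criterion and for arbitrarily slight smoothings of raw stress, this holds for every sampling density that is bounded below, on every closed surface, on every closed manifold that is not simply connected, and for a generic metric on any closed manifold. For raw stress itself, it holds on every uniformly sampled homogeneous manifold, and we find the solution for all spheres and projective spaces. For the smooth criteria, the dimension of the optimal configuration of $N$ points with consistently estimated distances remains bounded as $N\rightarrow\infty$. Above a fixed dimension, the nonconvex embedding problem is therefore solved exactly by a convex program. Finally, we exhibit a manifold with a coordinate that the raw stress representation discards, however large $d$ may be.
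\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{intro}

Manifold learning replaces a curved space with a configuration of points in $\Re^d$, to which familiar statistical methods can be applied. Isomap \cite{isomap} does so by estimating Riemannian distances and passing them to multidimensional scaling (MDS). The distances of a closed manifold are never Euclidean, so some error remains at every $d$, and one might expect MDS to use every dimension that it is offered. Classical MDS does behave in this way: its representations of circles and spheres are infinite-dimensional \cite{ABK,KST,LM}.

Trosset and Priebe \cite{TP}, extending \cite{TGTP}, use a least squares version of Isomap for inference on random dot product graphs (RDPGs) whose latent positions lie on an unknown manifold. They compare their rules to an oracle that embeds the entire manifold by minimizing a continuous version \cite{CMDS} of Kruskal's \cite{Kruskal} raw stress. The oracle is meant to capture all of the Euclidean structure that the manifold has to offer, but it is not identified. They expect its variational problem to be intractable, they add Lipschitz constraints to secure uniform convergence along subsequences, and they leave open whether the Euclidean step sacrifices performance. Their rules also require global minimizers of a problem that is NP-hard already for $d=1$ \cite{CD}.

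We show that the Euclidean structure of a closed manifold is exhausted in finitely many dimensions. There is an integer $r$ such that the optimal representation is the same for every $d\geq r$, including $d=\infty$. We prove this in two settings.
\begin{itemize}
\item For s-stress \cite{TYL} and for smoothed raw stress, the manifold and sampling density are arbitrary, apart from a meager class of metrics on simply connected manifolds of dimension at least three (Theorem~\ref{thm:main}). A bound on the dimension also holds for all large samples with uniformly small errors in the dissimilarities (Theorem~\ref{thm:sample}).
\item For unsmoothed raw stress, the manifold is homogeneous and sampled uniformly (Theorem~\ref{thm:homog}). We solve the problem explicitly for spheres and projective spaces (Theorem~\ref{thm:cross}), and show that for these spaces the exact dimension survives sampling and small changes of the metric and density (Theorem~\ref{thm:sample0}).
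\end{itemize}
Unsmoothed raw stress on a general closed manifold remains open.

The closest earlier work concerns a fixed finite matrix. It is known that least squares MDS becomes convex when the dimension is unrestricted. De Leeuw, Groenen, and Mair \cite{FDS} study this {\em full-dimensional scaling}\/ problem and its optimality conditions, and the dimension of its solution is called the {\em Gower rank}. Sonthalia et al.\ \cite{SVRG} observed that a relaxation of the s-stress problem shrinks the spectrum of classical MDS. We know of no earlier bound on the Gower rank of Riemannian distances that is independent of the number of points. For continuous problems with fixed $d$, see \cite{CMDS,MP}.

Section~\ref{fds} sets out full-dimensional scaling in a form that covers both samples and manifolds. Section~\ref{rank} contains the finiteness theorems. Section~\ref{infer} applies them to RDPGs, and shows that no choice of large $d$ prevents the oracle of \cite{TP} from losing information. Section~\ref{discuss} discusses what remains to be done.

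\section{Full-Dimensional Scaling}
\label{fds}

Throughout, $\M$ is a smooth, connected, closed (compact and without boundary) Riemannian manifold of dimension $p\geq1$, with Riemannian distance $\Delta$. We consider two kinds of triple $(X,P,\delta)$. In the {\em population problem}, $X=\M$, $\delta=\Delta$, and $P$ is a probability measure whose density with respect to volume is bounded away from zero. In the {\em sample problem}, $X=\{1,\ldots,N\}$, $P$ is uniform, and $\delta$ is any symmetric nonnegative matrix with zero diagonal. In both, $\delta\leq B$ for a fixed $B$. Unmarked integrals are taken with respect to $P$, and $\|\cdot\|_2$ is the norm of $L^2(P)$.

Let $\HH$ be the Hilbert space of square summable sequences, which contains every $\Re^d$. For measurable $F:X\rightarrow\HH$, write $F_\alpha$ for its coordinates and $D_F(x,y)=\|F(x)-F(y)\|$.

\begin{defn}[stress]
Let $\varphi(s)=\sqrt{s+\epsilon^2}$ if $0\leq\epsilon<\infty$, and let $\varphi(s)=s$ if $\epsilon=\infty$. Set $c(s,t)=[\varphi(s)-\varphi(t)]^2$ and
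\[
\sigma(F)=\iint c\left(D_F^2,\delta^2\right).
\]
A {\em full-dimensional solution} is a minimizer of $\sigma$ over all $F:X\rightarrow\HH$. Its {\em rank} is the dimension of the affine hull of its essential range.
\end{defn}
The case $\epsilon=0$ is raw stress and the case $\epsilon=\infty$ is s-stress. The intermediate cases, which we call smoothed raw stress, are examples of stress with transformed distances \cite{GLM}. Each criterion vanishes if and only if $D_F=\delta$ almost everywhere. None of them penalizes dimension.

The cost $c$ is convex in $s$, strictly so unless $\epsilon=t=0$. Because $D_F^2$ is linear in the Gram matrix, the sample problem is a convex program. Let
\[
k(s,t)=-\frac{\partial c}{\partial s}=
\begin{cases}
\sqrt{(t+\epsilon^2)/(s+\epsilon^2)}-1 & \mbox{if } \epsilon<\infty,\\
2(t-s) & \mbox{if } \epsilon=\infty,
\end{cases}
\]
with the convention $0/0=0$. Then $k<0$ if $s>t$ and $k>0$ if $s<t$. Given $F$, write $D=D_F$ and define
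\[
\kappa(x,y)=k\left(D^2(x,y),\delta^2(x,y)\right),\qquad
a(x)=-\int\kappa(x,y)\,P(dy).
\]
Let $K$ be the integral operator with kernel $\kappa$, and let $Lu=au+Ku$. If $\int|\kappa(x,y)|\,P(dy)$ is essentially bounded, then $L$ is bounded and self-adjoint on $L^2(P)$, and
\begin{equation}
\langle u,Lu\rangle=-\frac12\iint\kappa(x,y)\,[u(x)-u(y)]^2.
\label{eq:form}
\end{equation}
In this section and in Section~\ref{noexact}, constants depend only on $\epsilon$ and $B$. Later they may also depend on $\M$ and $P$.

\begin{lemma}
There is a constant $R_1$ with the following property. If $\sigma(F)\leq\sigma(0)$, then, after a translation, either $\|F\|\leq R_1$ almost everywhere or replacing $F$ with $0$ on $\{\|F\|>R_1\}$ strictly decreases $\sigma$.
\label{lm:bound}
\end{lemma}

\subparagraph{Proof}
For $t\leq B^2$ we have $\varphi(s)^2/2-C\leq c(s,t)\leq2\varphi(s)^2+C$. Choose $x$ with $\int c(D^2(x,\cdot),\delta^2(x,\cdot))\leq\sigma(0)$ and translate so that $F(x)=0$. Then $\int\varphi(\|F\|^2)^2\leq C$, so $P(\|F\|\leq R_0)\geq1/2$ for a constant $R_0$. Let $A=\{\|F\|>R_1\}$. Pairs with at least one member in $A$ contribute at least $P(A)[\varphi((R_1-R_0)^2)^2/4-C]$ before the replacement, and at most $CP(A)$ after it. Take $R_1$ large. \hfill $\Box$

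\bigskip

For finite matrices and raw stress, the following optimality conditions are those of \cite{FDS}. The argument that excludes the function $\tau$ in the proof is akin to one used in \cite{MP} to exclude randomized embeddings.

\begin{theorem}
A bounded full-dimensional solution exists. A bounded $F$ is a solution if and only if $\int|\kappa(x,y)|\,P(dy)$ is essentially bounded and
\begin{equation}
L\succeq0,\qquad LF_\alpha=0\ \mbox{ for every }\alpha.
\label{eq:kkt}
\end{equation}
In that case $a\geq0$ almost everywhere. In the population problem, and in the sample problem with $\epsilon>0$, the function $D$ is unique up to null sets.
\label{thm:kkt}
\end{theorem}

\subparagraph{Proof}
Consider the population problem. Let $\mathcal C$ consist of the kernels
\[
s(x,y)=D_F^2(x,y)+\tau(x)+\tau(y),
\]
with $F$ and $\tau\geq0$ bounded, and extend $\sigma$ to $\mathcal C$ as $\iint c(s,\delta^2)$. Partition $\M$ into small cells and append to $F(x)$ the vector $\sqrt{\tau(x)}\,e_i$, where $i$ is the cell of $x$ and the $e_i$ are new orthonormal vectors. This reproduces $s$ except on pairs in a common cell. Hence, passing to $\mathcal C$ does not lower the infimum of $\sigma$.

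By Lemma~\ref{lm:bound}, there is a uniformly bounded minimizing sequence $F^{(n)}$. Along a subsequence, $\|F^{(n)}(x)\|^2$ and $\langle F^{(n)}(x),F^{(n)}(y)\rangle$ converge weakly in $L^2$, to $\psi(x)$ and to a positive semidefinite kernel $\Gamma(x,y)$. By Fatou's lemma, the compression of $\Gamma$ to any set $A$ has trace at most $\int_A\psi$. The spectral decomposition therefore gives $\Gamma(x,y)=\langle F(x),F(y)\rangle$ with $\tau=\psi-\|F\|^2\geq0$. The squared distances converge weakly to the corresponding $s\in\mathcal C$, which minimizes $\sigma$ by convexity.

Define $\kappa$, $a$, and $L$ with $s$ in place of $D^2$; notice that $\kappa$ is bounded below. We may add to $s$ any positive multiple of $1_A(x)+1_A(y)$, or of $[u(x)-u(y)]^2$ for bounded $u$. Computing one-sided derivatives by monotone convergence, the first variation gives $a\geq0$, hence the bound on $\int|\kappa|$. The second gives $L\succeq0$.

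Suppose that $\tau\geq\theta>0$ on a set $A$ of positive measure. We may assume that $A$ has diameter less than $\sqrt\theta$. A small multiple of $1_A(x)+1_A(y)$ can now be subtracted as well, so $\int_Aa=0$. But $s>\delta^2$ on $A\times A$, so $\kappa<0$ there and $\langle1_A,L1_A\rangle<0$, a contradiction. Thus $\tau=0$ and $F$ is a solution. The same variations apply to every bounded solution. Rescaling $F$ gives $\iint\kappa D^2=0$, i.e., $\sum_\alpha\langle F_\alpha,LF_\alpha\rangle=0$, and (\ref{eq:kkt}) follows.

In the sample problem, existence follows from compactness and (\ref{eq:kkt}) from the last two variations. Applying (\ref{eq:form}) to the indicator of a point gives $a\geq0$.

Conversely, assume (\ref{eq:kkt}). For every bounded $G$,
\begin{equation}
\sigma(G)-\sigma(F)=2\sum_\alpha\langle G_\alpha,LG_\alpha\rangle
+\iint\left[c(D_G^2,\delta^2)-c(D^2,\delta^2)+\kappa\,(D_G^2-D^2)\right].
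\label{eq:gap}
\end{equation}
The integrand is nonnegative by convexity. Where $c$ is strictly convex, it vanishes only if $D_G=D$. This proves sufficiency and uniqueness. \hfill $\Box$

\subparagraph{Remark}
If a full-dimensional solution has rank $r$ and $d\geq r$, then every global minimizer of $\sigma$ in $\Re^d$ is a full-dimensional solution. Compactness and finite intrinsic dimension do not suffice to make $r$ finite: the metric $|x-y|^{1/2}$ on an interval has a representation of zero stress and infinite rank.

\section{Finite Rank}
\label{rank}

The coordinates of a solution lie in the null space of $L=a+K$. The function $a$ thus acts as a threshold on the spectrum of $-K$, and the task is to keep it away from zero. Our analysis has four parts. \\

{\bf 1}. For $\epsilon>0$, the function $1/a$ is integrable, and the rank is finite, unless some point has all of its distances reproduced exactly. \\

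{\bf 2}. On a closed manifold, exactness would spread from such a point to its cut locus. This leads to a contradiction. \\

{\bf 3}. For $\epsilon=0$ on a homogeneous manifold, $a$ is constant. If it were zero, then the solution would be a contraction, which is impossible. \\

{\bf 4}. These conclusions pass to large samples.

\subsection{Of solutions with no exact point}
\label{noexact}

Fix a solution $F$, translated as in Lemma~\ref{lm:bound}. To obtain statements about every $x\in X$, we consider the problem of placing $x$ relative to $F$. For $z\in\HH$ and $\tau\geq0$, let
\[
q_{z,\tau}(y)=\|z-F(y)\|^2+\tau,\qquad
V_x(z,\tau)=\int c\left(q_{z,\tau},\delta^2(x,\cdot)\right).
\]
Suppose that $f=k(q_{z_0,\tau_0},\delta^2(x,\cdot))$ is integrable and that $\int f\,(F-z_0)=0$. Convexity of $c$ and expansion of $\|z-F\|^2$ about $z_0$ give
\begin{equation}
V_x(z,\tau)-V_x(z_0,\tau_0)\geq-\int f\,(q_{z,\tau}-q_{z_0,\tau_0})
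=\left(-\int f\right)\left(\|z-z_0\|^2+\tau-\tau_0\right).
\label{eq:place}
\end{equation}

For the rest of this subsection, assume that $\epsilon>0$. On bounded sets, $k$ is then smooth and satisfies
\begin{equation}
\partial k/\partial s\leq-1/C,\qquad k(t,t)=0,\qquad k(s,t)\leq Ct.
\label{eq:k}
\end{equation}

\begin{lemma}
Each $V_x$ attains its minimum at some $(z_x,\tau_x)$. The function $q_x=q_{z_x,\tau_x}$ is unique in $L^2(P)$ and bounded by a constant. Set $\kappa_x=k(q_x,\delta^2(x,\cdot))$.
\begin{itemize}
\item[(a)] For almost every $x$, one may take $(z_x,\tau_x)=(F(x),0)$. Hence, $a(x)=-\int\kappa_x$ extends the definition of $a$ to every $x$.
\item[(b)] We have $a(x)\geq0$, $a(x)\tau_x=0$, and
\[
V_x(z,\tau)\geq V_x(z_x,\tau_x)+a(x)\left(\|z-z_x\|^2+\tau\right).
\]
\item[(c)] $\|q_x-q_{x'}\|_2+\|\kappa_x-\kappa_{x'}\|_2\leq C\sup_y|\delta(x,y)-\delta(x',y)|$.
\end{itemize}
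\label{lm:place}
\end{lemma}

\subparagraph{Proof}
The function $q_{z,\tau}$ is affine in $(z,\psi)$, where $\psi=\|z\|^2+\tau$, and these parameters range over the convex set $\{\psi\geq\|z\|^2\}$. Because $F$ is bounded, the sublevel sets of $V_x$ are bounded uniformly in $x$. Existence follows from weak compactness, and uniqueness from strict convexity. Part (a) follows from (\ref{eq:kkt}) and (\ref{eq:place}). Part (b) follows from the first-order conditions in $z$ and $\tau$, together with (\ref{eq:place}).

Optimality over a convex set gives $\langle\kappa_x,q_{x'}-q_x\rangle\leq0$, and likewise with $x$ and $x'$ interchanged. Adding these inequalities and using (\ref{eq:k}),
\[
\|q_x-q_{x'}\|_2^2\leq C\,\|\delta^2(x,\cdot)-\delta^2(x',\cdot)\|_2\,\|q_x-q_{x'}\|_2,
\]
which implies (c). \hfill $\Box$

\begin{defn}[exact point]
The {\em misfit} of $x$ is $\mu(x)=\|\kappa_x\|_2$. The point $x$ is {\em exact} if $\mu(x)=0$, i.e., if $q_x=\delta^2(x,\cdot)$ almost everywhere.
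\end{defn}
Up to constants, $\mu(x)^2$ is the stress contributed by the point $x$. The following bound does not involve the size of $X$.

\begin{theorem}
Let $\epsilon>0$. There are constants $c_0,C>0$ for which the following hold for every $\mu_0>0$.
\begin{itemize}
\item[(a)] If $\mu\geq\mu_0$ on $A\subset X$, and if $\sup_y|\delta(x,y)-\delta(x',y)|\leq c_0\mu_0$ for all $x,x'\in A$, then $\int_A1/a\leq C/\mu_0^2$.
\item[(b)] If $X$ is covered by $I$ such sets, then $F$ has rank at most $CI^2/\mu_0^4$.
\end{itemize}
\label{thm:rank}
\end{theorem}

\subparagraph{Proof}
Write $\eta=c_0\mu_0$. Let $u$ be a bounded probability density, with respect to $P$, that vanishes off $A$. On $A\times A$ we have $\delta\leq\eta$, hence $\kappa\leq C\eta^2$ by (\ref{eq:k}). Because $0\preceq L\preceq C$,
\[
\|Lu\|_2^2\leq C\langle u,Lu\rangle\leq C\int au^2+C\eta^2.
\]
Also, $\|au\|_2^2\leq C\int au^2$. On the other hand, $Ku=\int\kappa_xu(x)\,P(dx)$ is an average of vectors that have norm at least $\mu_0$ and, by Lemma~\ref{lm:place}(c), lie within $C\eta$ of one another. Thus $\|Ku\|_2\geq\mu_0-C\eta$. Since $Ku=Lu-au$, choosing $c_0$ small yields $\int au^2\geq\mu_0^2/C$.

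Now take $u$ proportional to $1_A/(a+\theta)$. Then $\int au^2\leq[\int_A1/(a+\theta)]^{-1}$, and (a) follows as $\theta\downarrow0$.

For (b) we use the Birman--Schwinger argument \cite{RS}. The operator $T$ with kernel $\kappa(x,y)/\sqrt{a(x)a(y)}$ has Hilbert--Schmidt norm at most $C\int1/a\leq CI/\mu_0^2$. If $Lu=0$, then $T(\sqrt a\,u)=-\sqrt a\,u$. The dimension of the null space of $L$ is therefore at most the square of that norm. \hfill $\Box$

\subsection{Of closed manifolds}

We begin with an observation that holds for every $\epsilon$.

\begin{lemma}
The population solution does not satisfy $D\leq\Delta$ almost everywhere.
\label{lm:contract}
\end{lemma}

\subparagraph{Proof}
If it did, then $\kappa\geq0$. Since $a\geq0$, we would have $\kappa=0$ and $D=\Delta$ almost everywhere. Almost every quadruple of points would then embed isometrically in Euclidean space, and by taking limits so would every quadruple. But a point and a point farthest from it are joined by at least two minimizing geodesics. Their midpoints are distinct, whereas Euclidean midpoints are unique. \hfill $\Box$

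\bigskip

Fix $x\in\M$. For a unit tangent vector $v$ at $x$, let $\rho(v)$ be the last time at which $t\mapsto\exp_x(tv)$ minimizes length, and let $e(v)=\exp_x(\rho(v)v)$ be its cut point. Let $J(v)$ be the Jacobian determinant of $\exp_x$ at $\rho(v)v$. The functions $\rho$ and $J$ are continuous. If $J(v)\neq0$, then a second minimizing geodesic joins $x$ to $e(v)$ \cite[Chapter~13]{doCarmo}. We will also use the first variation formula \cite[Section~4.5]{BBI}: for $y\neq x$,
\begin{equation}
\left.\frac{d}{dt}\right|_{t=0+}\Delta(\exp_x(tv),y)=-\max_{\tilde v}\,\langle v,\tilde v\rangle,
\label{eq:first}
\end{equation}
where $\tilde v$ ranges over the initial directions of the minimizing geodesics from $x$ to $y$.

\begin{defn}[exceptional point]
The point $x$ is {\em exceptional} if $J(v)=0$ for every $v$ and the cut locus of $x$ contains more than one point.
\end{defn}
Appendix~A shows that exceptional points can occur only if $\M$ is simply connected, $p\geq3$, and the metric belongs to a meager set. Round spheres have no exceptional points. The following is our main result.

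\begin{theorem}
Let $0<\epsilon\leq\infty$. Suppose that $\M$ has no exceptional point, or that $\M$ is homogeneous and $P$ is uniform. Then
\begin{itemize}
\item[(a)] no point is exact;
\item[(b)] the full-dimensional solution has finite rank $r$, and for every $d\geq r$ it is the unique minimizer of $\sigma$ in $\Re^d$, up to isometries and null sets; and
\item[(c)] it has a Lipschitz version $F$, and for every $x\in\M$ the point $F(x)$ is the unique minimizer of $V_x(\cdot,0)$.
\end{itemize}
\label{thm:main}
\end{theorem}

\subparagraph{Proof}
By Lemma~\ref{lm:place}(c), $a$ and $\mu$ are Lipschitz. In the homogeneous case, uniqueness of $D$ implies that $\mu$ is constant, and Lemma~\ref{lm:contract} implies that it is positive. In the other case, suppose that $x_0$ is exact. We derive a contradiction in five steps.

First, notice that if $e$ is exact, then $\|F(y)-z_e\|^2+\tau_e=\Delta^2(e,y)$ for almost every $y$. Letting $y\rightarrow e$ shows that $\tau_e=0$, and that $\|z_e-z_{e'}\|=\Delta(e,e')$ for any two exact points. By separability, there is one set $\M_0$ of full measure such that
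\begin{equation}
\|F(y)-z_e\|=\Delta(y,e)\quad\mbox{for every $y\in\M_0$ and every exact $e$.}
\label{eq:exact}
\end{equation}
Translate so that $z_{x_0}=0$. In what follows, $\exp$, $\rho$, $e(\cdot)$, and $J$ are based at $x_0$.

\medskip
{\em Step 1: $a$ vanishes at every point joined to $x_0$ by two minimizing geodesics.}
Let $O=\{a>0\}$, an open set. By Lemma~\ref{lm:place}(b), on $O$ we have $\tau_x=0$, and $z_x$ is unique, continuous, and equal to $F(x)$ almost everywhere. It solves $\Psi(x,z)=0$, where
\[
\Psi(x,z)=\nabla_zV_x(z,0)=2\int k\left(\|z-F(y)\|^2,\Delta^2(x,y)\right)[F(y)-z]\,P(dy).
\]
The functions $\Delta^2(\cdot,y)$ are uniformly Lipschitz, and they are smooth near $x$ unless $y$ lies in the cut locus of $x$, a null set. By dominated convergence, $\Psi$ is continuously differentiable. By Lemma~\ref{lm:place}(b), its derivative in $z$ at $z_x$ is a self-adjoint operator bounded below by $2a(x)$. The implicit function theorem shows that $x\mapsto z_x$ is differentiable on $O$.

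By (\ref{eq:exact}) and continuity, $\Delta^2(x_0,x)=\|z_x\|^2$ on $O$, so $\Delta^2(x_0,\cdot)$ is differentiable there. By (\ref{eq:first}), it is not differentiable at a point reached by two minimizing geodesics.

\medskip
{\em Step 2: the cut locus of $x_0$ is not a single point.}
Suppose that it is $\{e\}$. Then $a(e)=0$ by Step~1, and $\Delta(x_0,y)+\Delta(y,e)=\Delta(x_0,e)$ for every $y$. By (\ref{eq:exact}), $D(y',y)\geq|\Delta(x_0,y')-\Delta(x_0,y)|$ on $\M_0\times\M_0$. Letting $y'\rightarrow e$ and applying Lemma~\ref{lm:place}(a) and (c), we obtain $q_e\geq\Delta^2(e,\cdot)$. Hence $\kappa_e\leq0$, and $a(e)=0$ forces $\kappa_e=0$. Thus $e$ is exact.

Equality in the triangle inequality now places $F(y)$ on the segment from $0$ to $z_e$. So $D(y,y')=|\Delta(x_0,y)-\Delta(x_0,y')|\leq\Delta(y,y')$, contrary to Lemma~\ref{lm:contract}.

As $x_0$ is not exceptional, it follows that the open set $\Omega=\{v:J(v)\neq0\}$ is nonempty.

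\medskip
{\em Step 3: $e(v)$ is exact for every $v\in\Omega$.}
By Step~1, $a(e(v'))=0$ for all $v'\in\Omega$. Since $a$ is Lipschitz,
\[
a(\exp(tv'))\leq C[\rho(v')-t]\quad\mbox{for }0\leq t\leq\rho(v').
\]
The Jacobian of $\exp$ is bounded below near $\rho(v)v$, and the density of $P$ is bounded below. Integrating in polar coordinates over $t<\rho(v')$, we find that $\int_A1/a=\infty$ for every neighborhood $A$ of $e(v)$. By Theorem~\ref{thm:rank}(a) and the continuity of $\mu$, this is possible only if $\mu(e(v))=0$.

\medskip
{\em Step 4: $\M$ is flat and $\Omega$ contains every direction.}
For $v\in\Omega$, define the unit vector $\Phi(v)=z_{e(v)}/\rho(v)$. Let $0\leq t\leq\rho(v)$, and let $y\in\M_0$ tend to $\exp(tv)$. By (\ref{eq:exact}), the distances from $F(y)$ to $0$ and to $z_{e(v)}$ tend to $t$ and $\rho(v)-t$, so $F(y)\rightarrow t\Phi(v)$. Consequently,
\begin{equation}
\Delta(\exp(tv),e(v'))=\|t\Phi(v)-\rho(v')\Phi(v')\|\qquad(v,v'\in\Omega).
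\label{eq:cone}
\end{equation}
Differentiating at $t=0$ and applying (\ref{eq:first}),
\begin{equation}
\langle\Phi(v),\Phi(v')\rangle=\max\left\{\langle v,\tilde v\rangle:e(\tilde v)=e(v')\right\}\geq\langle v,v'\rangle.
\label{eq:max}
\end{equation}

Fix $v_0\in\Omega$. Because $\exp$ is injective near $\rho(v_0)v_0$, for $v'$ near $v_0$ the directions $\tilde v\neq v'$ in (\ref{eq:max}) stay outside a fixed neighborhood of $v_0$. Hence, there is a neighborhood $U\subset\Omega$ of $v_0$ on which the maximum is attained at $\tilde v=v'$. Then (\ref{eq:cone}) becomes
\[
\Delta(\exp Y,e(v'))=|Y-\rho(v')v'|
\]
for all $v'\in U$ and all $Y$ in the open set $\{tv:v\in U,\ 0<t<\rho(v)\}$.

Both sides are distance functions. Their common differential in $Y$ therefore has unit length for the Euclidean metric and also for the metric pulled back by $\exp$. Fix $Y=tv$. By continuity of $\rho$, every ray from $Y$ in a direction close to $v$ meets $\{\rho(v')v':v'\in U\}$, so these differentials fill an open subset of the Euclidean unit sphere. Two quadratic forms that agree on such a set are equal. Thus $\exp$ is a local isometry on this open set, and by continuity $J(v_0)=1$.

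It follows that $\Omega=\{J=1\}$ is closed as well as open. If $p\geq2$, then $\Omega$ is the whole sphere of directions. The metric is flat on a dense set, hence everywhere. If $p=1$, then both conclusions are automatic.

\medskip
{\em Step 5: the contradiction.}
The universal cover of $\M$ is now $\Re^p$, and $\{tv:0\leq t\leq\rho(v)\}$ is a closed Dirichlet polyhedron. By (\ref{eq:max}), the map $tv\mapsto t\Phi(v)$ is $1$-Lipschitz on it. Its value at a boundary point over $e$ is $z_e$, so it descends to a continuous map on $\M$, which agrees with $F$ on $\M_0$. The lift of this map to $\Re^p$ is continuous and $1$-Lipschitz on each tile of a locally finite convex tiling. It is therefore $1$-Lipschitz, and $D\leq\Delta$. This contradicts Lemma~\ref{lm:contract} and proves (a).

\medskip
By compactness, $\mu$ is bounded away from zero, and (b) follows from Theorems~\ref{thm:rank} and~\ref{thm:kkt}.

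For (c), center $F$ and let it take values in $\Re^r$, where its covariance matrix is nonsingular. Let $\Pi$ project onto $\Re^r$ and let $\psi_x=\|z_x\|^2+\tau_x$. Since $q_x=\psi_x-2\langle\Pi z_x,F\rangle+\|F\|^2$, Lemma~\ref{lm:place}(c) shows that $\psi_x$ and $\Pi z_x$ are uniquely determined and Lipschitz in $x$. Almost everywhere, $\Pi z_x=F(x)$ and $\psi_x=\|\Pi z_x\|^2$. The second identity extends to every $x$ by continuity, and forces $z_x=\Pi z_x$ and $\tau_x=0$. \hfill $\Box$

\subsection{Of homogeneous manifolds under raw stress}

Now let $\epsilon=0$ and write $w=\delta/D$, so that $\kappa=w-1$. The argument for Theorem~\ref{thm:rank} fails, because $\kappa$ need not be bounded and need not be small near the diagonal. We replace it with a study of $w$ at small scales. Recall that $\M$ is {\em homogeneous}\/ if its isometry group acts transitively. Flat tori, compact Lie groups with left-invariant metrics, and Stiefel and Grassmann manifolds are examples.

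\begin{theorem}
Let $\epsilon=0$, let $\M$ be homogeneous, and let $P$ be uniform. Then $a$ is a positive constant, conclusions (b) and (c) of Theorem~\ref{thm:main} hold, and $F$ is smooth.
\label{thm:homog}
\end{theorem}

\subparagraph{Proof}
By uniqueness, $D$ is invariant under isometries, and so $a=1-\int w(x,\cdot)$ is a nonnegative constant. In particular, $D>0$ almost everywhere. Center $F$ and express it in principal coordinates. Each eigenspace of its Gram operator with nonzero eigenvalue is finite-dimensional and invariant, hence consists of smooth functions. Let $F^{[j]}$ retain the first $j$ eigenspaces. This map is smooth and equivariant, so its differential has constant rank $\nu_j\geq1$. Its distance function $D_j$ increases to $D$.

Suppose that $a=0$. Applying $L\succeq0$ to an indicator gives
\begin{equation}
\frac{1}{P(U)^2}\int_U\int_Uw\geq1\quad\mbox{for every nonempty open }U.
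\label{eq:avg}
\end{equation}
We distinguish two cases.

{\em Case 1: $p\geq2$ and every $\nu_j=1$.}
The differentials of the $F^{[j]}$ have a common kernel. By the constant rank theorem, there is a coordinate box with coordinates $(s,t)\in\Re\times\Re^{p-1}$ in which $F$ depends only on $s$. Integrating $w$ over pairs with $t$ and $t'$ well separated gives $\iint ds\,ds'/D(s,s')<\infty$.

Divide the range of $s$ into $n$ equal intervals $S$. The sum of the integrals of $1/D$ over the squares $S\times S$ tends to zero, so one of them is $o(1/n)$. Let $U$ be the product of that interval with a cube of side $1/n$. Since $\Delta\leq C/n$ on $U\times U$, the left side of (\ref{eq:avg}) is at most $(C/n)\,n^2\,o(1/n)\rightarrow0$, a contradiction.

{\em Case 2: $\nu_j\geq\min(2,p)$ for all large $j$.}
Fix such a $j$ and a point of $\M$. Choose coordinates $(s,t)\in\Re^{\nu_j}\times\Re^{p-\nu_j}$, centered at that point, in which $F^{[j]}$ is a bi-Lipschitz function of $s$ alone. Then
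\[
w(x,x')\leq\Delta(x,x')/D_j(x,x')\leq C|x-x'|/|s-s'|.
\]
The last expression is invariant under dilation and locally integrable. Let $f(Z)=|Z|_g/\|dF^{[j]}Z\|$, with the Riemannian norm and the differential evaluated at the origin. Applying (\ref{eq:avg}) to shrinking dilates of a bounded open $U\subset\Re^p$, dominated convergence gives
\[
\E f(Y-Y')\geq1
\]
for independent $Y$ and $Y'$ uniform on $U$.

Suppose that $dF^{[j]}v\neq0$, and let $U$ be a cylinder of length $1$ and radius $\eta$ with axis $v$. The density of $Y-Y'$ is at most $C\eta^{1-p}$. Because $f$ is locally integrable and homogeneous of degree zero, the event $|Y-Y'|\leq\eta^{1-1/(2p)}$ contributes at most $C\eta^{1/2}$ to the expectation. Off that event, the direction of $Y-Y'$ tends uniformly to $\pm v$ as $\eta\downarrow0$. Hence $f(v)\geq1$. Thus $\|dF^{[j]}\|\leq1$ everywhere, and $D_j\leq\Delta$. Letting $j\rightarrow\infty$ contradicts Lemma~\ref{lm:contract}.

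Therefore $a>0$. The operator $K$ is compact: the kernel $\min(w,n)-1$ is bounded, and by Schur's test the remainder has operator norm at most $\int(w(x,\cdot)-n)_+$, which does not depend on $x$ and tends to zero. Hence $L=a+K$ has a finite-dimensional null space, and $F=F^{[j]}$ for some $j$. By equivariance, $LF(x)=0$ for every $x$, and (\ref{eq:place}) gives conclusion (c). \hfill $\Box$

\bigskip

Next we compute the solution when $\M$ is a round sphere or a projective space over the reals, complex numbers, quaternions, or octonions. Scale $\M$ to have diameter $\pi$, and let $s=\sin^2(\Delta/2)$. We use the following standard facts \cite{Gangolli}. Under uniform sampling, $s$ has a $\mbox{Beta}(\alpha,\beta)$ distribution with $\alpha=p/2$ and $0<\beta\leq\alpha$. An integrable kernel $h(s)$ acts on the $j$th eigenspace $H_j$ of the Laplacian as multiplication by $h_j=\E[h(s)Q_j(s)]$, where $Q_j$ is the Jacobi polynomial given by
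\[
s^{\alpha-1}(1-s)^{\beta-1}Q_j(s)=\frac{1}{(\alpha)_j}\frac{d^j}{ds^j}\left[s^{\alpha+j-1}(1-s)^{\beta+j-1}\right]
\]
and $(\alpha)_j$ is the rising factorial. The reproducing kernel of $H_j$ is a multiple of $Q_j(s)$.

Since $1-Q_1=s/\E s$, an orthonormal basis of $H_1$ defines a map whose distances are proportional to $\sin(\Delta/2)$. We call it the {\em standard embedding}. For a sphere it is the inclusion in $\Re^{p+1}$, and for a projective space it is the Veronese map.

\begin{theorem}
Let $\M$ be a sphere or projective space, let $P$ be uniform, and let $r=\dim H_1$. For every $d\geq r$, the unique minimizer of raw stress is the standard embedding, scaled so that
\[
D=2R\sin(\Delta/2),\qquad R=\frac{\E[\Delta\sin(\Delta/2)]}{2\,\E[\sin^2(\Delta/2)]}.
\]
The null space of $L$ is $H_0\oplus H_1$, and zero is isolated in its spectrum.
\label{thm:cross}
\end{theorem}

\subparagraph{Proof}
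For the proposed map, $w=h/R$, where
\[
h(s)=\frac{\arcsin\sqrt s}{\sqrt s}=\sum_{n\geq0}b_ns^n,\qquad b_n>0.
\]
Integrating by parts $j$ times,
\[
\E[s^nQ_j]=\E[s^n]\,\frac{(-n)_j\,(\beta)_j}{(n+\alpha+\beta)_j\,(\alpha)_j}.
\]
This has sign $(-1)^j$ for $j\leq n$ and vanishes for $j>n$. For $j\leq n$, increasing $j$ by one multiplies its absolute value by
\[
\frac{(n-j)(\beta+j)}{(n+\alpha+\beta+j)(\alpha+j)}<1.
\]
Summing over $n$, we obtain $h_1<0$ and $|h_j|<|h_1|$ for $j\geq2$.

The stated value of $R$ is $\E[hs]/\E s=h_0-h_1$. For $j\geq1$, the operator $L$ acts on $H_j$ as multiplication by $1-(h_0-h_j)/R=(h_j-h_1)/R$. These numbers vanish at $j=1$, are positive for $j\geq2$, and tend to $|h_1|/R$. Also, $L$ annihilates constants. Theorem~\ref{thm:kkt} completes the proof. \hfill $\Box$

\subparagraph{Remark}
The optimal representation of the unit circle is thus a planar circle of radius $4/\pi$, for every $d\geq2$. That of the unit $2$-sphere is a sphere of radius $2\pi/3-8/9$, for every $d\geq3$.

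\subsection{Of large samples}

\begin{defn}[approximating samples]
For each $N$, let $x_1,\ldots,x_N\in\M$ (possibly depending on $N$) and let $\delta_N$ be a dissimilarity matrix. These samples {\em approximate} $(\M,P,\Delta)$ if their empirical distributions converge weakly to $P$ and
$\max_{i,j}|\delta_N(i,j)-\Delta(x_i,x_j)|\rightarrow0$.
\label{def:approx}
\end{defn}
No rate of convergence is required, and the errors need not be random.

\begin{lemma}
Assume the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:homog}, and let $r\leq d\leq\infty$. For approximating samples, let $F_N$ be any global minimizer of the sample stress in dimension $d$. Then, after applying an isometry to each $F_N$,
\[
\max_i\|F_N(i)-F(x_i)\|\rightarrow0.
\]
\label{lm:uniform}
\end{lemma}

\subparagraph{Proof}
Center $F$ and the $F_N$. They are uniformly bounded by Lemma~\ref{lm:bound}. Because $P$ is nonatomic, weak convergence provides maps $T_N:\M\rightarrow\{1,\ldots,N\}$ whose fibers have probability $1/N$, and for which $\Delta(y,x_{T_N(y)})\rightarrow0$ in measure. Let $G_N=F_N\circ T_N$. Its population stress differs from the sample stress of $F_N$ by $o(1)$. Comparing $F_N$ with the restriction of the continuous map $F$ to the sample, we obtain $\sigma(G_N)\rightarrow\sigma(F)$.

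By (\ref{eq:gap}) and strict convexity, $D_{G_N}\rightarrow D$ in measure. The Gram operators therefore converge in Hilbert--Schmidt norm, and their traces converge. It follows that the leading $r$ principal coordinates of $G_N$ converge to those of $F$, up to orthogonal transformations, and that the total variance of the other coordinates tends to zero. After applying these transformations, $G_N\rightarrow F$ in $L^2$.

Take any indices $i_N$ with $x_{i_N}\rightarrow x$ along a subsequence. The point $F_N(i_N)$ minimizes
\[
z\mapsto\frac1N\sum_{j\neq i_N}c\left(\|z-F_N(j)\|^2,\delta_N^2(i_N,j)\right),
\]
and these functions converge to $V_x(\cdot,0)$ uniformly on bounded sets. The limit depends on $z$ only through $(\Pi z,\|z-\Pi z\|)\in\Re^{r+1}$ and has the unique minimizer $F(x)$. Hence $F_N(i_N)\rightarrow F(x)$. Compactness of $\M$ gives uniform convergence. \hfill $\Box$

\bigskip

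Lemma~\ref{lm:uniform} shows that surplus coordinates are small. The next two results show that, beyond a fixed number of them, they are exactly zero.

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:main}, there is a finite $d^*=d^*(\M,P,\epsilon)$ with the following property. For any approximating samples and all sufficiently large $N$, the full-dimensional sample solution has rank at most $d^*$. For every $d\geq d^*$, this solution of a convex program is the unique global minimizer of the sample stress in $\Re^d$, up to isometry.
\label{thm:sample}
\end{theorem}

\subparagraph{Proof}
Let $2\mu_0=\min\mu>0$. By Lemma~\ref{lm:uniform} with $d=\infty$ and weak convergence, the sample misfit of $i$ differs from $\mu(x_i)$ by $o(1)$, uniformly in $i$. It is therefore eventually at least $\mu_0$. Cover $\M$ with $I$ sets of diameter at most $c_0\mu_0/2$. For large $N$, the corresponding sets of indices satisfy the hypotheses of Theorem~\ref{thm:rank}. Take $d^*=\lceil CI^2/\mu_0^4\rceil$ and apply Theorem~\ref{thm:kkt}. \hfill $\Box$

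\bigskip

For unsmoothed raw stress, Theorem~\ref{thm:kkt} shows that two points with positive dissimilarity can never coincide, even if that dissimilarity is only estimation error. When errors are present, we therefore set the smallest dissimilarities to zero.

\begin{theorem}
Let $\epsilon=0$, and let $\M$, $P$, and $r$ be as in Theorem~\ref{thm:cross}. Let $\Delta_N$ be the distance functions of smooth metrics that converge in $C^2$ to the metric of $\M$, and let the empirical distributions of $x_1,\ldots,x_N$ converge weakly to $P$. Suppose that either
\begin{itemize}
\item[(a)] $\delta_N(i,j)=\Delta_N(x_i,x_j)$; or
\item[(b)] for some positive $\eta_N\rightarrow0$, the matrix $\delta_N$ is obtained from estimates of $\Delta_N(x_i,x_j)$ with maximum error $o(\eta_N)$, by setting the estimates less than $\eta_N$ to zero.
\end{itemize}
Then, for all sufficiently large $N$, every full-dimensional sample solution has rank exactly $r$.
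\label{thm:sample0}
\end{theorem}

\subparagraph{Proof}
Let $F_N$ be a solution, centered and aligned as in Lemma~\ref{lm:uniform}. We suppress $N$ in $\delta_{ij}$, $D_{ij}$, and $w_{ij}$, and first show that the $w_{ij}$ are uniformly bounded.

Let $\omega_{ij}$ be the unit vector in the direction of $F_N(i)-F_N(j)$, or zero if these points coincide. Theorem~\ref{thm:kkt} gives
\[
F_N(i)=\frac1N\sum_j\delta_{ij}\omega_{ij},\qquad\frac1N\sum_jw_{ij}\leq1.
\]
Subtract the first identity at $i'$ from the same identity at $i$. Since $\|\omega_{ij}-\omega_{i'j}\|\leq2D_{ii'}/D_{i'j}$ whenever $\delta_{i'j}>0$, we obtain
\begin{equation}
\Big\|\frac1N\sum_j(\delta_{ij}-\delta_{i'j})\,\omega_{ij}\Big\|\leq3D_{ii'}.
\label{eq:lower}
\end{equation}

Suppose that $\delta_{ii'}>0$ and $D_{ii'}/\delta_{ii'}\rightarrow0$ along a sequence of pairs. Because $F$ is injective, we may assume that $x_i$ and $x_{i'}$ tend to a common point $x$. We may also assume that the direction from $x_{i'}$ to $x_i$ tends to a unit vector $v$. Under either hypothesis, $\Delta_N(x_i,x_{i'})/\delta_{ii'}\rightarrow1$ and the quotients $(\delta_{ij}-\delta_{i'j})/\delta_{ii'}$ are uniformly bounded.

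If $y\neq x$ lies outside the cut locus of $x$, then minimizing geodesics of the perturbed metrics, with endpoints tending to $x$ and $y$, converge to the unique minimizing geodesic from $x$ to $y$. Integrating (\ref{eq:first}) from $x_{i'}$ to $x_i$, the quotients therefore differ from $\partial_v\Delta(x,x_j)$ by $o(1)$, uniformly for $x_j$ in compact sets of such $y$. Dividing (\ref{eq:lower}) by $\delta_{ii'}$ and passing to the limit,
\[
\int\partial_v\Delta(x,y)\,\frac{F(x)-F(y)}{D(x,y)}\,P(dy)=0.
\]
The inner product of the left side with $dF(v)$ is $R\int\cos(\Delta/2)\,(\partial_v\Delta)^2>0$, a contradiction.

Thus the sample kernels $\kappa_N$ are uniformly bounded. By Lemma~\ref{lm:uniform}, $\kappa_N(i,j)-\kappa(x_i,x_j)\rightarrow0$ uniformly over pairs that are separated by any fixed distance. Hence $a_N\rightarrow a$ uniformly, and $\kappa_N(T_N(\cdot),T_N(\cdot))\rightarrow\kappa$ in $L^2$. The operators on $L^2(P)$ formed from these pulled-back functions converge to $L$ in norm. By Theorem~\ref{thm:cross}, their null spaces eventually have dimension at most $r+1$. They contain the constants and the coordinates of $F_N\circ T_N$, so the rank is at most $r$. By Lemma~\ref{lm:uniform}, it is at least $r$. \hfill $\Box$

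\subparagraph{Remark}
The sequences in Theorem~\ref{thm:sample0} are arbitrary. Hence, for exact distances, the rank is $r$ for all metrics in a fixed $C^2$ neighborhood of the standard metric and all samples in a fixed weak neighborhood of the uniform distribution. Exact symmetry is not needed.

\section{Restricted Inference on RDPGs}
\label{infer}

In the setting of \cite{TP}, the vertices of interest have latent positions $\ell_1,\ldots,\ell_n\in\M\subset\Re^q$, and $N$ auxiliary vertices have latent positions drawn independently from $P$. Edges are independent given the positions, with probabilities equal to inner products. Adjacency spectral embedding and shortest paths produce a dissimilarity matrix for all $n+N$ vertices. The {\em complete graph embedding}\/ strategy minimizes stress for this matrix in $\Re^d$, then takes the action $\phi(E_N)$, where $E_N$ is the $n\times n$ matrix of distances between the embedded vertices of interest.

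Conditions under which shortest paths consistently estimate $\Delta$ are given in \cite[Section~4.2]{TP}. We need only the following consequence of consistent estimation.

\begin{cor}
Assume the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:homog}, let $d\geq r$, and suppose that the maximum error of the dissimilarities tends to zero almost surely. Then, for any choice of global minimizers,
\[
E_N\rightarrow E_\infty=[D(\ell_i,\ell_j)]\quad\mbox{almost surely,}
\]
and $E_\infty$ does not depend on $d$. If $\mbox{\tt Loss}(\theta,\phi(\cdot))$ is bounded, measurable, and almost surely continuous at $E_\infty$, then the expected loss converges to $\E\,\mbox{\tt Loss}(\theta,\phi(E_\infty))$.
\label{cor:risk}
\end{cor}

\subparagraph{Proof}
Almost surely, the $n+N$ positions satisfy Definition~\ref{def:approx}. Apply Lemma~\ref{lm:uniform} and bounded convergence. \hfill $\Box$

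\bigskip

Thus the oracle risk is constant in $d$ for $d\geq r$. Because $F$ is Lipschitz, the constraint $D\leq\Lambda\Delta$ used for approximate Lipschitz embedding in \cite{TP,CMDS} does not change the oracle once $\Lambda$ is at least the Lipschitz constant of $F$. It remains to ask whether this final oracle retains everything that matters for inference. It need not.

\begin{theorem}
Let $\M_b$ be the Riemannian product of the unit $2$-sphere and a circle of intrinsic diameter $b$, and let $P$ be uniform. If $b$ is sufficiently small, then, for every $d\geq3$, the unique minimizer of raw stress is $F(x,t)=R_b\,x\in\Re^3$ for some $R_b>0$. It does not depend on the circle coordinate $t$.
\label{thm:loss}
\end{theorem}

\subparagraph{Proof}
Let $\Delta_b$ be distance on $\M_b$, let $\Delta_0$ be distance between the spherical components, and set $h^{(b)}=\Delta_b/\|x-x'\|$. Define
\[
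S_bu(y)=\int h^{(b)}(y,y')\,[u(y)-u(y')]\,P(dy').
\]
We have $0\leq h^{(b)}-h^{(0)}\leq b/\|x-x'\|$, and the mean of $1/\|x-x'\|$ over the unit sphere is $1$. Hence $0\preceq S_b-S_0\preceq2b$.

In the notation of Theorem~\ref{thm:cross}, $S_0$ acts as $h_0-h_j$ on spherical harmonics of degree $j$. It acts as $h_0$ on functions with mean zero on every circle. Its largest eigenvalue is therefore $R=h_0-h_1$, with eigenspace $H_1$, and the rest of its spectrum lies below $R-\gamma$ for some $\gamma>0$.

By rotational invariance, $S_b$ acts on $H_1$ as a scalar $R_b\geq R$. If $2b<\gamma$, then $S_b\preceq R_b$. For $F(x,t)=R_b\,x$, the operator $L$ annihilates constants and equals $1-S_b/R_b$ on functions of mean zero. Thus (\ref{eq:kkt}) holds. \hfill $\Box$

\bigskip

After a dilation and a translation, $\M_b\subset\Re^5$ is the support manifold of an RDPG. Consider testing whether two vertices have positions $(x,t)$ and $(x',t)$, or positions $(x,t)$ and $(x',t')$, for specified $x$, $x'$, and $t\neq t'$. Thresholding their estimated Riemannian distance gives error probabilities that tend to zero. For every $d\geq3$, however, $E_\infty$ is the same under both hypotheses, so the two error probabilities of any oracle rule based on complete graph embedding sum to one. For that strategy, this confirms the possibility raised in \cite[Section~5]{TP}: rules that use Riemannian distance directly can be strictly better, and increasing $d$ does not close the gap.

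\section{Discussion}
\label{discuss}

Classical MDS retains every direction that has a positive eigenvalue. Least squares MDS imposes a threshold, the function $a$, and the threshold is generated by the failure of the distances to be Euclidean. On the manifolds that we have studied, this failure affects every point and only finitely many directions survive. The Euclidean structure that can be extracted from such a manifold is then a single finite-dimensional Lipschitz map, characterized by a convex problem.

Our results are incomplete in three ways. First, we have not proved finite rank for unsmoothed raw stress on a general closed manifold. The ratio $\Delta/D$ may exceed one near the diagonal and may be unbounded where $F$ is not injective, and either circumstance defeats the proof of Theorem~\ref{thm:rank}. Second, Theorem~\ref{thm:main} excludes some simply connected examples, such as the complex projective plane with a nonuniform density. We do not know if that exclusion is necessary. Third, we have said nothing about $d<r$, where the problem remains nonconvex.

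Finally, the bound $d^*$ is not meant for numerical use. It depends on the smallest misfit, whose positivity was proved by contradiction, and we have no control of it as $\epsilon\downarrow0$. The exact ranks in Theorem~\ref{thm:cross} are small. In practice, no bound is needed in advance: one can solve the convex program and read off the rank, or check (\ref{eq:kkt}) to certify that a configuration found by local search is globally optimal in every dimension.

\section*{Appendix A: Exceptional Points}

The arguments in this appendix are of standard type; compare \cite{Warner} for conjugate loci and \cite{Buchner} for generic cut loci. We include them because we need statements that hold at all points of $\M$ simultaneously.

\begin{lemma}
If $x$ is exceptional, then $\M$ is simply connected, $p\geq3$, and some point is joined to $x$ by infinitely many minimizing geodesics.
\end{lemma}

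\subparagraph{Proof}
Lift $x$ to the universal cover. The lifted geodesic in direction $v$ minimizes at least until time $\rho(v)$, and no longer because it reaches a conjugate point at that time. Polar coordinates then give the same volume for $\M$ and its universal cover, so $\M$ is simply connected.

The nullity of $d\exp_x$ at $\rho(v)v$ is upper semicontinuous, so it equals its minimum $\nu\geq1$ on a nonempty open set $U$ of directions. Along a ray, the Jacobian determinant vanishes at a conjugate time to order equal to the nullity. Applying the implicit function theorem to its $(\nu-1)$st radial derivative shows that $\rho$ is smooth on $U$. By the Gauss lemma, the null spaces form a smooth distribution tangent to the sphere of directions.

Let $v(s)$ be a regular curve tangent to that distribution. The curve $e(v(s))$ has speed $|(\rho\circ v)'(s)|$. Suppose that $(\rho\circ v)'>0$ on some $[s_0,s_1]$. The geodesic from $x$ to $e(v(s_0))$, followed by this curve, has length $\rho(v(s_1))=\Delta(x,e(v(s_1)))$. It is therefore a minimizing geodesic that continues past its cut point, which is impossible. Reversing the curve excludes a negative derivative. Thus $e(v(s))$ is constant, and is reached by infinitely many minimizing geodesics.

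If $p=1$, then there are no conjugate points. If $p=2$, then $v(s)$ can traverse the entire circle of directions, so the cut locus is a single point. Hence $p\geq3$. \hfill $\Box$

\begin{lemma}
On any closed manifold, the metrics for which some pair of points is joined by at least $m=2p+2$ minimizing geodesics form a meager set in the $C^\infty$ topology.
\end{lemma}

\subparagraph{Proof}
Fix disjoint open sets $U_1,\ldots,U_m$ and compact sets $A_i\subset U_i$. Let $\mathcal G$ be the set of metrics for which there are points $x,y\notin\bigcup U_i$ and minimizing geodesics $\gamma_1,\ldots,\gamma_m$ between them, such that $\gamma_i$ meets $A_i$ and misses $U_j$ for $j\neq i$. The set $\mathcal G$ is closed. Distinct minimizing geodesics with common endpoints have disjoint interiors, so countably many sets $\mathcal G$ cover the metrics in question. It suffices to show that each has empty interior.

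Choose smooth $\chi_i:\M\rightarrow[0,1]$ that are supported in $U_i$ and equal to $1$ near $A_i$. Given a metric $g$, let $g_t=(1+\sum_it_i\chi_i)^2g$ for $t\in[-1/2,0]^m$. Let $\lambda_i(x,y,s)$ be the least length, for the metric $(1+s\chi_i)^2g$, of a path from $x$ to $y$ that meets $A_i$. This function is Lipschitz in $(x,y)$. For $x\notin U_i$, it increases in $s$ at a rate that is bounded away from zero.

Suppose that $g_t\in\mathcal G$, and let $\lambda$ be the $g_t$-distance between the corresponding $x$ and $y$. The path $\gamma_i$ shows that $\lambda_i(x,y,t_i)\leq\lambda$, and the inequality $g_t\leq(1+t_i\chi_i)^2g$ gives the reverse. The $m$ equations $\lambda_i(x,y,t_i)=\lambda$ determine $t$ as a Lipschitz function of the $2p+1$ variables $(x,y,\lambda)$. Such $t$ form a null set in $\Re^{2p+2}$, so $g$ is a limit of metrics outside $\mathcal G$. \hfill $\Box$

\end{document}
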